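\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\epsilon}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title{\uppercase{Attainable Large Deviations Rates for Convex Stochastic Programs, with and without Common Random Numbers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We study a convex stochastic program on a convex body in $\R^d$ whose loss has variance at most $\sigma^2$. We ask for which nondecreasing functions $J$ a single sampling procedure with budget $n$ can make the probability of regret above $\e$ at most $e^{-nJ(\e)+o(n)}$, for every such program and every tolerance $\e\le\sigma$. Under independent sampling the criterion is, up to universal constants, $\int_0^\infty J(\min\{\e,\sigma\})\e^{-3}d\e\lesssim 1/(\sigma^2d^2)$. Thus the costs of guarantees at different tolerances add, and no procedure has a quadratic rate function, even when $d=1$. If the objective is also bounded by $\sigma$, the same test applies to tolerances up to $\sigma/(140d^3)$. On this bounded class, for tolerances up to $\sigma/4$, common random numbers change the criterion to $\sup_\e J(\e)/\e^2\lesssim1/(\sigma^2d)$, and pathwise gradients change it to $\sup_\e J(\e)/\e^2\lesssim1/\sigma^2$. The results concern the sampling budget and not computation.

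\section{Introduction}
Consider the stochastic program
\begin{equation}\label{eq:sp}
\text{minimize}\quad f(x):=\E[L(x,\xi)]\qquad\text{subject to}\quad x\in\X\subset\R^d,
\end{equation}
where $L$ is convex in $x$ and is accessible only by simulation. A decision maker spends $n$ evaluations, reports a point $\hat x_n$, and incurs the regret $R_n:=f(\hat x_n)-f^*$, where $f^*:=\min_\X f$.

Jaiswal, Honnappa and Pasupathy \cite{JHP} asked how the budget should be allocated so that $\PP(R_n>\e)$ decays at the largest exponential rate. They considered sample average approximation on a fixed one-dimensional grid, with independent samples at the grid points, in the large deviations (LD) framework of \cite{GJ}.\footnote{The proof of Theorem 1 of \cite{JHP} treats as independent several events that share the estimate $\hat f(x)$. We do not use the resulting formula.} Their allocation depends on the unknown program. It also depends on $\e$: in their experiments much of the budget goes to the boundary of the $\e$-optimal set. They left open the effect of refining the grid, of estimating the rate function, and of the dimension. We allow arbitrary adaptive procedures on the whole of $\X$ and answer two questions behind that work:
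\begin{itemize}
\item Which rate functions $\e\mapsto J(\e)$ can be guaranteed without knowing the program?
\item How much is lost by sampling independently at the design points?
\end{itemize}

For a finite set of Gaussian systems, equal allocation already has a rate function that is at least quadratic, at all tolerances together; see \cite{LW} for recent work on rate-optimal allocations in that setting. On a continuum the closest results come from bandit convex optimization \cite{AFHKR,BE,Lat}. For bounded objectives and sub-Gaussian noise, the methods of \cite{FHLM,BJLR} give regret $d^{3/2}n^{-1/2}$ times a power of $\log(nd/\delta)$ with probability $1-\delta$. For $d=1$, \cite{CRTA} obtains $\sqrt{\log(1/\delta)/n}\,(\log\log(1/\delta))^2$. These methods take $\delta$ as an input, and the stated bounds become vacuous when $\delta$ is exponentially small in $n$. In expectation and for small $\e$, a budget of order $d^{5/2}/\e^2$ is necessary \cite{RH}. That reusing a scenario improves the expected error for Lipschitz losses was shown in \cite{DJWW}. The distinction between one confidence level and all of them is familiar from mean estimation \cite{DLLO}. None of these works determines which tail bounds for \eqref{eq:sp} can hold together.

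\subsection{Our Contributions}
We characterize the attainable rate functions, up to universal constant factors, on every convex body and under three sampling schemes. The loss is assumed to have variance at most $\sigma^2$. No cumulant generating function, smoothness or Lipschitz bound is needed.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|l|l|}\hline
Sampling & Further assumption & Tolerances up to & $J$ is attainable if and only if\\ \hline
Independent & none & $\sigma$ & $\int_0^\infty J(\e)\e^{-3}d\e\lesssim 1/(\sigma^2d^2)$\\
Independent & $|f|\le\sigma$ & $\sigma/(140d^3)$ & the same\\
Common random numbers & $|f|\le\sigma$ & $\sigma/4$ & $\sup_\e J(\e)/\e^2\lesssim1/(\sigma^2d)$\\
Pathwise gradients & $|f|\le\sigma$ & $\sigma/4$ & $\sup_\e J(\e)/\e^2\lesssim1/\sigma^2$\\ \hline
\end{tabular}
\end{center}
Here $J$ is continued as a constant beyond the largest tolerance.

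The integral test (Theorem~\ref{thm:main}) is our main result, and it is a statement about allocation. Even on a quadratic objective, a procedure with rate $J(\e)$ must spend a fraction of order $\sigma^2d^2J(\e)/\e^2$ of its budget around the level $f-f^*\approx\e$. Different levels compete for the same budget, and this is the only obstruction. Theorem~\ref{thm:finite} is a finite-budget version. Theorem~\ref{thm:crn} shows that independent sampling has two separate costs: a factor $d$ at each small tolerance, and the replacement of a supremum over tolerances by a sum. Its gradient part gives one precise form of the suggestion in \cite{JHP} that gradient steps can remove the dependence on the dimension.

Section~\ref{sec:pre} fixes the model and Section~\ref{sec:lower} proves that the integral test is necessary. Section~\ref{sec:one} constructs a procedure for one tolerance, which Section~\ref{sec:alloc} uses as a building block. Section~\ref{sec:crn} treats the other two schemes.

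\section{Notations and Preliminaries}\label{sec:pre}
The set $\X\subset\R^d$ is compact and convex with nonempty interior. The letters $c,C$ denote positive universal constants that may change between occurrences, and $t_+:=\max\{t,0\}$.

\begin{assumption}\label{a1}
$L$ is jointly measurable and convex in $x$, the objective $f$ is continuous, and $\mathrm{Var}\,L(x,\xi)\le\sigma^2$ for all $x\in\X$.
\end{assumption}
\begin{assumption}\label{a2}
$|f|\le\sigma$ on $\X$.
\end{assumption}
Let $\cV$ be the class of programs satisfying Assumption~\ref{a1}, and $\cB$ the class satisfying both. Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The $t$th query costs one unit and has one of the following forms.
\begin{itemize}
\item[(I)] \emph{Independent sampling:} choose $x$ and observe $L(x,\xi_t)$.
\item[(C)] \emph{Common random numbers:} choose $x$ and an index $j$, and observe $L(x,\xi_j)$.
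\item[(G)] \emph{Pathwise gradients:} choose $x\in\operatorname{int}\X$, and observe $L(x,\xi_t)$ and a measurably selected subgradient of $L(\cdot,\xi_t)$ at $x$.
\end{itemize}
A \emph{procedure} specifies, for each $n$, an adaptive and possibly randomized rule that makes at most $n$ queries and returns $\hat x_n\in\X$. It may depend on $\X$ and $\sigma$ but not on the program.

A \emph{target of range} $\e_0$ is a nondecreasing $J:(0,\infty)\to[0,\infty)$ that is constant on $[\e_0,\infty)$. It is \emph{attainable} over a class if one procedure satisfies
\[
\liminf_{n\to\infty}-\frac1n\log\PP(R_n>\e)\ge J(\e)\qquad\text{for every $\e>0$ and every program in the class.}
\]
We write
\[
\|J\|:=\int_0^\infty J(\e)\,\e^{-3}\,d\e .
\]

These notions are affinely invariant. By John's theorem \cite{Ball} we may therefore assume that $B\subset\X\subset dB$, where $B$ is the Euclidean unit ball. Alternatively, we may assume that $\X\subset B$ and that there are finitely many unit vectors $u_i\in\X$ and probabilities $\nu_i$ with
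\begin{equation}\label{eq:john}
\sum_i\nu_iu_i=0,\qquad\sum_i\nu_iu_iu_i^\top=I/d .
\end{equation}
We use two standard inequalities for laws $P,P'$ and an event $A$ \cite{Tsy}:
\begin{equation}\label{eq:bh}
P(A^c)+P'(A)\ge\tfrac12e^{-\KL(P\|P')},\qquad \KL(P\|P')\ge P(A)\log\frac1{P'(A)}-\log2 .
\end{equation}

\begin{lemma}\label{lem:grid}
For $\e\le\sigma$ there is a grid $D(\e)\subset\operatorname{int}\X$ of at most $(8\sigma/\e)^d$ points such that $\min_{D(\e)}f\le f^*+\e$ for every program in $\cB$.
\end{lemma}
\begin{proof}
The average of $\operatorname{vol}(\X\cap(2z-\X))$ over $z\in\X$ is $2^{-d}\operatorname{vol}\X$. After a translation, $K:=\X\cap(-\X)$ therefore has at least this volume. Put $\lambda=\e/(2\sigma)$, and let $D(\e)$ be a maximal subset of $(1-\lambda)\X$ whose nonzero differences lie outside $\lambda K$. The sets $y+\lambda K/2$, $y\in D(\e)$, are disjoint and contained in $\X$, so $|D(\e)|\le(4/\lambda)^d$. If $x^*$ minimizes $f$, maximality gives a grid point in $(1-\lambda)x^*+\lambda K$. There $f\le f^*+2\lambda\sigma$ by convexity.
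\end{proof}

\section{Large Deviations Limits for Independent Sampling}\label{sec:lower}
We perturb a quadratic by a long narrow valley in a random direction. The perturbation lowers the minimum by a constant. Yet its typical size at any fixed point is $O(1/d)$, and it fades both near the origin and far from it.

\begin{lemma}\label{lem:valley}
Let $q(x)=|x|^2/2$. For each unit vector $u$ there is a strongly convex, continuously differentiable $g_u$ on $\R^d$ such that
\begin{itemize}
\item[(a)] $g_u(x)>\min_{|y|\le4\sqrt d}g_u(y)+1/8$ whenever $q(x)\le1/8$;
\item[(b)] if $u$ is uniform on the sphere, then $\E_u(q(x)-g_u(x))^2\le Cd^{-2}\min\{|x|^2,|x|^{-2}\}$ for all $x$.
\end{itemize}
\end{lemma}
\begin{proof}
Put $R=4\sqrt d$, $\tau=R^{-2}\le1/16$, $\rho=R+1/R$, $s=1/(15\rho)$ and $y=\sqrt{R^2-s^2}\,u$. Define
\[
\Delta(x)=\sqrt{|x-y|^2+s^2},\qquad h=\tfrac12(\rho-\Delta)_+^2,\qquad g_u=q-(1-\tau)\left(h-\tfrac\tau2e^{-q}\right).
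\]
Then $\Delta(0)=R$ and $h(0)=\tau/2$. Up to an affine function, $q-h$ equals $\frac12\Delta^2-\frac12(\rho-\Delta)_+^2$. As a function of $\Delta$ this has derivative $\max\{\Delta,\rho\}$, and $\Delta$ is smooth and convex. So $q-h$ is convex and $C^1$. Since $\nabla^2e^{-q}\succeq-I$, the identity
\[
g_u=\tau q+(1-\tau)\left(q-h+\tfrac\tau2e^{-q}\right)
\]
shows that $g_u$ is strongly convex.

(a) We have $(q-h)(y)\le R^2/2-\rho^2/2+\rho s=-14/15-\tau/2$. Hence $g_u(y)\le\frac12-\frac{15}{16}\cdot\frac{14}{15}=-\frac38$. If $|x|\le1/2$, then $\Delta(x)\ge R-|x|$ gives $(q-h)(x)\ge-|x|/R-\tau/2\ge-5/32$, so $g_u(x)\ge-5/32$.

(b) The difference vanishes at $0$. Let $r=|x|>0$ and $\omega=y\cdot x/r$. Each moment of $\omega$ is bounded independently of $d$, and $\rho^2-\Delta^2=2+\tau+2\omega r-r^2$. This is at most $3+\omega^2$, and it is negative when $r>2|\omega|+2$. As $(\rho-\Delta)_+\le(\rho^2-\Delta^2)_+/R$, we get
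\[
h(x)\le\tau(3+\omega^2)^2(|\omega|+1)/r .
\]
Together with $e^{-q}\le1/r$, this proves (b) for $r\ge1$. For $r\le1$ we have $|\Delta-R|\le(2|\omega|+1)r/R$, so
\[
|h(x)-\tau/2|\le|\Delta-R|/R+(\Delta-R)^2/2\le\tfrac32\tau(2|\omega|+1)^2r .
\]
Since also $1-e^{-q}\le r$, (b) follows.
\end{proof}

Let $\kappa(t):=\min\{t,1/t\}$, with $\kappa(0)=0$. Assume $B\subset\X\subset dB$, fix $\e_0$, and put $M=128d\e_0$. For $\e\le\e_0$ define
\[
f_0(x)=\tfrac M2|x|^2,\qquad f_{\e,u}(x)=8\e\,g_u\big(x\sqrt{M/(8\e)}\big).
\]
Give each of these objectives the loss $L(x,\xi)=f(x)+\sigma\xi$ with $\xi$ standard normal. These programs lie in $\cV$. On $\X$ we have $f_0\le64d^3\e_0$ and $|f_0-f_{\e,u}|\le4\e\rho^2\le76d\e$. They therefore lie in $\cB$ when $\e_0\le\sigma/(140d^3)$.

\begin{theorem}\label{thm:lower}
Suppose a procedure of type (I) attains a target $J$ of range $\e_0$ on the programs just defined. Let $X_t$ be its query points and $\E_0$ the expectation under $f_0$. Then, for every $\e\le\e_0$,
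\begin{equation}\label{eq:alloc}
\liminf_{n\to\infty}\ \E_0\Big[\frac1n\sum_t\kappa\Big(\frac{f_0(X_t)}\e\Big)\Big]\ \ge\ c\,\frac{\sigma^2d^2J(\e)}{\e^2}.
\end{equation}
Consequently $\|J\|\le C/(\sigma^2d^2)$.
\end{theorem}
\begin{proof}
Let $K_n(\e,u)$ be the divergence $\KL(\PP_0\|\PP_{\e,u})$ between the laws of the whole run under $f_0$ and $f_{\e,u}$. The chain rule and Lemma~\ref{lem:valley}(b) give
\begin{equation}\label{eq:kl}
\E_uK_n(\e,u)=\frac1{2\sigma^2}\E_0\sum_t\E_u(f_0-f_{\e,u})^2(X_t)\le\frac{C\e^2}{\sigma^2d^2}\,\E_0\sum_t\kappa\Big(\frac{f_0(X_t)}\e\Big).
\end{equation}
By the choice of $M$, the ball of radius $4\sqrt d$ in Lemma~\ref{lem:valley}(a) is scaled into $B$. Hence no point is $\e$-optimal for both $f_0$ and $f_{\e,u}$, and \eqref{eq:bh} yields
\begin{equation}\label{eq:two}
\PP_0(R_n>\e)+\PP_{\e,u}(R_n>\e)\ge\tfrac12e^{-K_n(\e,u)} .
\end{equation}
So $\liminf K_n(\e,u)/n\ge J(\e)$ for every $u$. Fatou's lemma and \eqref{eq:kl} give \eqref{eq:alloc}.

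For every $a\ge0$ we have $\int_0^\infty\kappa(a/\e)\,d\e/\e\le2$. Integrating \eqref{eq:alloc} against $d\e/\e$ and using Fatou's lemma again bounds $\int_0^{\e_0}J(\e)\e^{-3}d\e$ by $C/(\sigma^2d^2)$. The rest of $\|J\|$ equals $J(\e_0)/(2\e_0^2)$, which obeys the same bound by \eqref{eq:alloc} and $\kappa\le1$.
\end{proof}

Inequality \eqref{eq:alloc} is a counterpart, valid for all procedures, of the concentration near the boundary of the $\e$-optimal set observed in \cite{JHP}.

The argument also shows that adaptivity is indispensable over $\cV$. Suppose the query points do not depend on the observations. Center the construction at a uniform point $z\in B/2$ and take $M\ge512d\e$. Averaging over $z$ gives $J(\e)\le C\e^2(\sigma d)^{-2}\sup_x\E_z\kappa(M|x-z|^2/(2\e))$. The right side tends to zero as $M\to\infty$, so $J\equiv0$.

\section{Sequential Optimization at One Tolerance}\label{sec:one}
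\subsection{An Exploratory Design}
We need a sampling distribution that detects, with signal of order $\e/d$, that one convex function dips $\e$ below the minimum of another. Such exploratory distributions were introduced in \cite{BE} and improved in \cite{Lat}, with larger powers of $d$ and logarithmic losses. Our construction is different. It also allows the signal to be truncated, which is needed for unbounded objectives. We begin in one dimension.

\begin{lemma}\label{lem:line}
Let $p$ be a positive $C^1$ probability density on a bounded open interval, tending to $0$ at both ends, with $I:=\int p'^2/p<\infty$. Let $N$ and $M$ be convex on the interval, with $M$ nonincreasing. For $T,\tau>0$ put $S=\int\min\{(N-M)^2,\tau^2\}\,p$. Then
\[
\int\min\{(N')_+,T\}\,p\le4\sqrt{IS}+2TS/\tau^2 .
\]
\end{lemma}
\begin{proof}
The function $a=\min\{(N')_+,T\}$ is nondecreasing. Unless it vanishes, it is positive exactly on a final subinterval $(t_0,t_1)$, up to a null set. All integrals below are over this subinterval. Put $m=\int p$ and $W(t)=m^{-1}\int_{t_0}^tp$. Under the density $p/m$ the variable $W$ is uniform, so Chebyshev's association inequality gives $\int ap\le2\int aWp$.

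Let $h$ be $N-M$ clipped to $[-\tau,\tau]$. On $(t_0,t_1)$ we have $(N-M)'\ge a$, and hence $a\le h'+T\,\mathbb I_{\{|h|=\tau\}}$ almost everywhere. Since $Wp$ vanishes at both ends, integration by parts gives
\[
\int aWp\le-\int h\Big(W\frac{p'}p+\frac pm\Big)p+\frac{TS}{\tau^2}.
\]
For $t>t_0$, Cauchy--Schwarz gives $p(t)\le\int_t^{t_1}|p'|\le\sqrt{mI}$. Thus both $Wp'/p$ and $p/m$ have $L^2(p)$ norm at most $\sqrt I$ on the subinterval, and the first term is at most $2\sqrt{IS}$.
\end{proof}

\begin{lemma}\label{lem:design}
Let $\nu$ be a probability vector and let $y_j\in\X$ be finitely many points. There is a probability measure $\mu$ on $\operatorname{conv}\{y_j\}$ with the following property. For all convex $F,g_j:\X\to\R$, all $\ell\ge\max_jg_j(y_j)$ and all $b,\tau>0$,
\[
\int\min\{(F-\ell)_+,b\}\,d\mu\le Cd\Big(\sqrt S+\frac{bS}{\tau^2}\Big),\qquad S:=\sum_j\nu_j\int\min\{(F-g_j)^2,\tau^2\}\,d\mu .
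\]
\end{lemma}
\begin{proof}
Assume all $\nu_j>0$. Put $v_j=(y_j,1)\in\R^{d+1}$ and $\Lambda=2(d+1)$.

\emph{Step 1: weights.} This is the leverage-reducing reweighting of \cite{CLMMPS}. Write $\Sigma(u)=\sum_j\nu_ju_jv_jv_j^\top$. For $\eta>0$, maximize $\sum_ju_j$ over $u_j\in[0,1]$ subject to $u_jv_j^\top(\Sigma(u)+\eta I)^{-1}v_j\le\Lambda$ for all $j$. Increasing $u_j$ relaxes the other constraints, so the $j$th constraint is tight whenever $u_j<1$. The $\nu$-average of the left sides is at most $d+1$. Hence $\nu\{j:u_j<1\}\le1/2$. Take a limit point $u$ as $\eta\to0$ and put $\theta_j=\sqrt{u_j}\,v_j$. Then
\[
\sum_j\nu_j\sqrt{u_j}\ge\tfrac12,\qquad\theta_j\theta_j^\top\preceq\Lambda\sum_i\nu_i\theta_i\theta_i^\top .
\]
Give $E=\operatorname{span}\{\theta_j\}$ the inner product in which $\sum_j\nu_j(\theta_j\cdot a)^2=|a|^2$ for all $a\in E$. Then $|\theta_j|^2\le\Lambda$.

\emph{Step 2: a density with small Fisher information.} We use a gradient map, as in the transport proof of the reverse Brascamp--Lieb inequality \cite{Bar}. Let
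\[
\phi(t)=\pi t+t\arctan t-\tfrac12\log(1+t^2),\qquad\Phi(a)=\sum_j\nu_j\phi(\theta_j\cdot a).
\]
Then $\phi'\in(\pi/2,3\pi/2)$ and $\phi''(t)=1/(1+t^2)$. The map $\nabla\Phi$ is a diffeomorphism of $E$ onto a bounded open convex set $\Omega$ \cite[Theorem 26.5]{Roc}. At $z=\nabla\Phi(a)$ the conjugate function $V=\Phi^*$ satisfies
\[
V(z)=\tfrac12\sum_j\nu_j\log\big(1+(\theta_j\cdot a)^2\big),\qquad\nabla V(z)=a,\qquad\nabla^2V(z)=\nabla^2\Phi(a)^{-1}.
\]
In particular $V\to\infty$ at $\partial\Omega$. For $e\in E$,
\[
e\cdot\nabla^2V(z)e=\sup_{w\in E}\sum_j\nu_j\big[2(\theta_j\cdot e)(\theta_j\cdot w)-\phi''(\theta_j\cdot a)(\theta_j\cdot w)^2\big]\le\sum_j\nu_j(\theta_j\cdot e)^2\big(1+(\theta_j\cdot a)^2\big).
\]
Summing over an orthonormal basis gives $\operatorname{tr}\nabla^2V\le\Lambda(1+|\nabla V|^2)$.

Let $p\propto e^{-2\Lambda V}$ on $\Omega$. If $\chi\ge0$ is smooth, nonincreasing and eventually zero, then
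\[
0=\int\operatorname{div}\big(\chi(V)p\nabla V\big)\le\Lambda\int\chi(V)\big(1-|\nabla V|^2\big)p .
\]
Letting $\chi\uparrow1$ gives $\int|\nabla V|^2p\le1$. The directional Fisher informations $I_j=\int(\theta_j\cdot\nabla\log p)^2p$ therefore satisfy $\sum_j\nu_jI_j\le4\Lambda^2$.

Every $z\in\Omega$ equals $\sum_j\nu_jr_j\theta_j$ for some $r_j\in(\pi/2,3\pi/2)$. So $z=t(x,1)$ with $x\in\operatorname{conv}\{y_j\}$ and $\pi/4\le t\le5$. Let $\mu$ be the law of $x$ when $z$ has density $p$.

\emph{Step 3: slopes.} On the cone over $\X\times\{1\}$ define
\[
N(t(x,1))=t(F(x)-\ell),\qquad M_j(t(x,1))=t(g_j(x)-\ell).
\]
These functions are convex and positively homogeneous, hence subadditive. As $M_j(\theta_j)\le0$, the function $M_j$ is nonincreasing in the direction $\theta_j$.

Let $z\in\Omega$ be a point where $N|_\Omega$ is positive and differentiable. Put $s_j=\theta_j\cdot\nabla N(z)$ and $A=\sum_j\nu_j(s_j)_+$. Euler's identity $N(z)=\sum_j\nu_jr_js_j$ gives
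\[
A\ge\frac{2N(z)}{3\pi}\ge\frac{F(x)-\ell}6,\qquad\sum_j\nu_j|s_j|\le4A .
\]
Also $\max_js_j^2\le\Lambda\sum_j\nu_js_j^2\le4\Lambda A\max_j|s_j|$, so $\max_j|s_j|\le4\Lambda A$. With $T=2\Lambda b/3$ it follows that
\[
\sum_j\nu_j\min\{(s_j)_+,T\}\ge\min\Big\{A,\frac T{4\Lambda}\Big\}\ge\frac16\min\{(F(x)-\ell)_+,b\}.
\]
The inequality between the outer terms is trivial where $N\le0$, so it holds almost everywhere on $\Omega$.

Integrate it against $p$. For each $j$ with $\theta_j\ne0$, apply Lemma~\ref{lem:line} with threshold $5\tau$ to the conditional densities on lines parallel to $\theta_j$, noting that $|N-M_j|\le5|F-g_j|$. Cauchy--Schwarz over the lines and over $j$ bounds the integral of the left side by $4\cdot2\Lambda\cdot5\sqrt S+2TS/\tau^2$. Since $\Lambda\le4d$, the lemma follows.
\end{proof}

For the rest of this section fix $\e\le\sigma$ and write $[t]:=\min\{t_+,32d\e\}$. This function is nondecreasing and subadditive, and it is concave on $[0,\infty)$. The next lemma says that, under any prior, either some randomized decision is good or some query is informative.

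\begin{lemma}\label{lem:bayes}
Let $\nu$ be a probability vector, let $f_i$ be convex, and let $f_i(y_i)\le\inf_\X f_i+\e$. Let $Y\subset\X$ be convex and contain the $y_i$. Put
\[
H(x)=\sum_{i,j}\nu_i\nu_j\min\{(f_i(x)-f_j(x))^2,\sigma^2\},\qquad H^*=\sup_YH .
\]
There is a probability measure $Q$ on $Y$ with $\sum_i\nu_i\int[f_i-f_i(y_i)]\,dQ\le3\e+Cd^2H^*/\e$.
\end{lemma}
\begin{proof}
Let $\ell$ be a $\nu$-median of $m_i:=f_i(y_i)$. Let $Q$ be the measure of Lemma~\ref{lem:design} for $\nu$ conditioned on $\{j:m_j\le\ell\}$. Apply that lemma with $F=f_i$, $g_j=f_j$, $b=32d\e$ and $\tau=\sigma$. The corresponding quantities $S_i$ satisfy $\sum_i\nu_iS_i\le2H^*$. Since $\e\le\sigma$,
\[
\sum_i\nu_i\int[f_i-\ell]\,dQ\le Cd\sqrt{H^*}+Cd^2\e H^*/\sigma^2\le\e+Cd^2H^*/\e .
\]

It remains to bound $\sum_i\nu_i[\ell-m_i]=\int_0^{32d\e}\nu(A_s)\,ds$, where $A_s=\{j:m_j\le\ell-s\}$. Let $s\ge2\e$ and $\nu(A_s)>0$. Apply Lemma~\ref{lem:design} to $\nu$ conditioned on $A_s$, with level $\ell-s$, $b=s/2$, $\tau=\sigma$, and $F=f_i$ for any $i$ with $m_i\ge\ell$. Then $F-(\ell-s)\ge s/2$ everywhere, which forces $S\ge c\min\{s^2/d^2,\sigma^2/d\}$. Such $i$ have mass at least $1/2$, and the measure $\mu$ does not depend on $i$. Hence $\nu(A_s)\le CH^*(d^2/s^2+d/\sigma^2)$, and the integral is at most $2\e+Cd^2H^*/\e$.
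\end{proof}

\subsection{The Procedure}
Under scheme (I) a program acts only through the kernel $P=(P_x)$, where $P_x$ is the law of $L(x,\xi)$. Let $\varphi$ be continuous on $\X$ and $y\in\operatorname{int}\X$. The \emph{cell} of $(\varphi,y)$ consists of the kernels whose mean $f$ is continuous and convex and which satisfy
\[
f(y)\le f^*+\e,\qquad\int(o-\varphi(x))^2P_x(do)\le2\sigma^2\quad\text{for all }x .
\]
A cell is closed under mixtures, and its kernels have variance at most $2\sigma^2$.

Fix $N$ cells, with points $y_1,\dots,y_N$, and put $Y=\operatorname{conv}\{y_i\}$. Let $\gamma=c_0\e/(\sigma^2d^2)$, where $c_0\le1/2$ is a small universal constant. The means of all kernels in these cells are uniformly bounded on $\X$, hence uniformly Lipschitz on the compact set $Y\subset\operatorname{int}\X$. Choose a finite $G\subset Y$ so fine that rounding a point of $Y$ to $G$ changes every such mean by at most $\min\{\e,\sigma\gamma\e/4\}$.

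We turn Lemma~\ref{lem:bayes} into a procedure by the minimax method known as exploration by optimization \cite{LG,FRSS}. Heavy tails are handled by bounded antisymmetric tests, in the spirit of \cite{Cat,BBS}.

\begin{lemma}\label{lem:step}
For every probability vector $q$ on the cells there are laws $\alpha,Q$ on $G$, and positive probability vectors $q'(x,o)$ on the cells, such that for every $i$ and every kernel $P$ in cell $i$, with mean $f$,
\begin{equation}\label{eq:step}
\sum_{x\in G}\alpha(x)\int\sqrt{\frac{q_i}{q_i'(x,o)}}\,P_x(do)+\gamma\int[f-f^*]\,dQ\le1+7\gamma\e .
\end{equation}
They can be chosen measurably in $q$.
\end{lemma}
\begin{proof}
Use the variables $\alpha$, $Q$ and $m_i(x,o)=\alpha(x)q_i'(x,o)$. Require that $\sum_im_i(x,o)=\alpha(x)$, that $m_i(x,o)\ge\gamma\e\alpha(x)/N$, and that $m_i(x,\cdot)$ be $1/\sigma$-Lipschitz. This set is convex, and it is compact and metrizable under locally uniform convergence. The first term of \eqref{eq:step} is $\sqrt{q_i}\sum_x\int\alpha^{3/2}m_i^{-1/2}dP_x$, with integrand $0$ where $\alpha=0$. So the left side of \eqref{eq:step} is convex in the variables and jointly continuous in them and $q$.

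By the minimax theorem it suffices to satisfy \eqref{eq:step} on average, for an arbitrary finitely supported prior on pairs $(i,P)$. The solutions then form a closed relation with nonempty compact sections, which has a Borel selection by the Kuratowski--Ryll-Nardzewski theorem.

Let $\nu_i$ be the prior mass of cell $i$, and restrict sums to $\nu_i>0$. Let $P^i$ be the conditional mixture. It belongs to cell $i$; call its mean $f_i$. Take $Q$ from Lemma~\ref{lem:bayes}, rounded to $G$. In cell $i$ we have $0\le f-f^*\le f-f(y_i)+\e$. By Jensen's inequality, the average of the second term of \eqref{eq:step} is at most
\begin{equation}\label{eq:second}
\gamma\big(5\e+Cd^2H^*/\e\big).
\end{equation}

Let $\alpha$ be the point mass at some $x\in G$ with $H(x)\ge H^*-\sigma^2\gamma\e$. Put $h_{ij}=f_i(x)-f_j(x)$ and
\[
\eta_{ij}=\frac{h_{ij}^2}{2\sigma^2+h_{ij}^2/4},\qquad Z_{ij}(o)=\frac{h_{ij}\big(o-(f_i(x)+f_j(x))/2\big)}{2\sigma^2+h_{ij}^2/4}.
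\]
Let $A_{ij}$ be $Z_{ij}$ clipped to $[-1,1]$. It is $1/\sigma$-Lipschitz, $A_{ij}=-A_{ji}$, and $A_{ij}\ge Z_{ij}-Z_{ij}^2/4$. Write $\E_i$ for expectation under $P^i_x$. Then $\E_iZ_{ij}=\eta_{ij}/2$ and $\E_iZ_{ij}^2\le\eta_{ij}$. Hence $B_i=\sum_j\nu_jA_{ij}$ and $\eta_i=\sum_j\nu_j\eta_{ij}$ satisfy $\E_iB_i\ge\eta_i/4$ and $\E_iB_i^2\le\eta_i$. From $(1+s)^{-1}\le1-s+2s^2$, valid for $s\ge-1/2$, we obtain
\[
\E_i(1+B_i/16)^{-1}\le1-\eta_i/128 .
\]

Set $q_i'=(1-\gamma\e)\nu_i(1+B_i/16)+\gamma\e/N$, the first term being zero if $\nu_i=0$. Antisymmetry makes this a probability vector. By Cauchy--Schwarz and $\sum_iq_i=1$, the average of the first term of \eqref{eq:step} is at most
\[
(1-\gamma\e)^{-1/2}\sum_i\sqrt{q_i\nu_i}\ \E_i(1+B_i/16)^{-1/2}\le(1+\gamma\e)\Big(1-\frac1{256}\sum_i\nu_i\eta_i\Big)\le1+2\gamma\e-\frac{H^*}{768\sigma^2}.
\]
The last step uses $\eta_{ij}\ge\min\{h_{ij}^2,\sigma^2\}/(3\sigma^2)$. For small $c_0$, the negative term absorbs the term in $H^*$ in \eqref{eq:second}.
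\end{proof}

\begin{lemma}\label{lem:one}
Given $\e\le\sigma$ and $N$ cells, there is a procedure of type (I) such that, for every kernel in one of the cells and every $n$,
\[
\PP(R_n>16\e)\le\sqrt N\exp\big(-c_0n\e^2/(\sigma^2d^2)\big).
\]
\end{lemma}
\begin{proof}
Start with $q_1$ uniform. In round $t$, apply Lemma~\ref{lem:step} to $q_t$ to get $\alpha_t,Q_t,q'_t$. Query $X_t\sim\alpha_t$, observe $O_t$, and set $q_{t+1}=q_t'(X_t,O_t)$.

Suppose the kernel lies in cell $i$, and put $r_t=\int[f-f^*]\,dQ_t$. By \eqref{eq:step}, the process
\[
\sqrt{q_{1,i}/q_{t+1,i}}\ \exp\Big(\gamma\sum_{s\le t}(r_s-7\e)\Big)
\]
is a supermartingale starting at $1$. Let $\bar Q=n^{-1}\sum_tQ_t$. Since $q_{n+1,i}\le1$, Markov's inequality shows that
\begin{equation}\label{eq:good}
\int[f-f^*]\,d\bar Q\le8\e
\end{equation}
except with probability $\sqrt Ne^{-\gamma n\e}$.

The mean of $\bar Q$ may be a poor decision, because \eqref{eq:good} is truncated. Call $S\subset G$ \emph{large} if $\bar Q(S)\ge1-1/(2d+2)$. For large $S$, let $K_S$ be the compact convex set of means of probability measures that are supported on $S$ and bounded by $2\bar Q$. Any $d+1$ large sets have an intersection of mass at least $1/2$. The conditional mean on that intersection lies in all the corresponding $K_S$. By Helly's theorem all the $K_S$ have a common point. Return the one of least norm.

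Under \eqref{eq:good} the set $S=\{x\in G:f(x)-f^*<32d\e\}$ has mass at least $1-1/(4d)$, so it is large. Convexity gives $R_n\le2\int_S(f-f^*)\,d\bar Q\le16\e$.
\end{proof}

We use two families of cells. The class $\cB$ is covered by the cells of $(0,y)$, $y\in D(\e)$, so $N\le(8\sigma/\e)^d$. For $\cV$, enumerate the pairs $(\varphi,y)$ drawn from countable dense subsets of $C(\X)$ and $\operatorname{int}\X$, and use the first $N=n$ of them. Each program in $\cV$ is then covered for all large $n$.

\section{Optimal Allocation across Tolerances}\label{sec:alloc}
We now divide the budget among tolerances. The candidates found at fine tolerances are accurate but unreliable, so we test them against the coarser ones, in a manner related to Lepski's method \cite{Lep}.

\begin{lemma}\label{lem:merge}
Let $\sigma\ge\e_1>\dots>\e_K$, let $n_1,\dots,n_K$ be positive integers, and let $x_1,\dots,x_K\in\X$. With at most $2\sum_kn_k$ independent samples one can select $\hat x$ among the $x_k$ so that, for every program in $\cV$ and every $k$,
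\[
\PP\big(f(\hat x)>f(x_k)+\e_k/2\big)\le4\sum_{j\le k}\exp(-cn_j\e_j^2/\sigma^2).
\]
\end{lemma}
\begin{proof}
For $s\le\sigma$, the median of means of $m$ samples, in blocks of size $\lceil4\sigma^2/s^2\rceil$, errs by more than $s$ with probability at most $2\exp(-cms^2/\sigma^2)$. This follows from the inequalities of Chebyshev and Hoeffding.

Take $x_K$ as the incumbent. For $j=K-1,\dots,1$, estimate $f$ at the incumbent and at $x_j$, using $n_j$ fresh samples for each and $s=\e_j/8$. Replace the incumbent by $x_j$ if its estimate exceeds that of $x_j$ by more than $\e_j/4$.

If both estimates at level $j$ are within $\e_j/8$, then that step does not increase the incumbent's true value, and it leaves that value at most $f(x_j)+\e_j/2$. The conclusion for $k$ therefore holds whenever the estimates at all levels $j\le k$ are accurate.
\end{proof}

Obtain $x_k$ from Lemma~\ref{lem:one} with tolerance $\e_k/32$, budget $n_k$ and $N_k$ cells, and then apply Lemma~\ref{lem:merge}. The combined procedure uses at most $3\sum_kn_k$ samples. For every $k$ whose cells cover the program, its regret $R$ satisfies
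\begin{equation}\label{eq:comb}
\PP(R>\e_k)\le\sqrt{N_k}\exp\Big(-\frac{c_1n_k\e_k^2}{\sigma^2d^2}\Big)+4\sum_{j\le k}\exp\Big(-\frac{c_1n_j\e_j^2}{\sigma^2}\Big),
\end{equation}
where $c_1>0$ is universal. We can now prove the main result.

\begin{theorem}\label{thm:main}
Consider independent sampling on any convex body $\X\subset\R^d$, and let $J$ be a target of range $\e_0\le\sigma$.
\begin{itemize}
\item[(a)] If $\|J\|\le c/(\sigma^2d^2)$, then $J$ is attainable over $\cV$, and hence over $\cB$.
\item[(b)] If $J$ is attainable over $\cV$, then $\|J\|\le C/(\sigma^2d^2)$. The same holds over $\cB$ if $\e_0\le\sigma/(140d^3)$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (b) is Theorem~\ref{thm:lower}. For (a), put $\e_k=2^{1-k}\sigma$ and $a_k=J(2\e_k)$ for $k\ge1$. Monotonicity gives $\int_{2\e_k}^{4\e_k}J(\e)\e^{-3}d\e\ge3a_k/(32\e_k^2)$. For small $c$, the fractions
\[
w_k=\frac{\sigma^2d^2a_k}{c_1\e_k^2}
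\]
therefore sum to at most $1/3$. Run the combined procedure with $n_k=\lfloor w_kn\rfloor$ and $N_k=n_k$, using only the finitely many levels with $n_k\ge1$.

Fix a program and $\e>0$, and let $k$ be the least index with $\e_k\le\e$. Then $J(\e)\le a_k$, and we may assume $a_k>0$. Since $a_j\ge a_k$ for $j\le k$, all these levels are used for large $n$. Each of the $k+1$ terms in \eqref{eq:comb} is then at most $e^{-na_k+o(n)}$.
\end{proof}

The additivity of costs is already present at finite budgets.

\begin{theorem}\label{thm:finite}
Let $\e_1\le\sigma/(140d^3)$, $\e_{k+1}\le\e_k/2$, and $0<\delta_1\le\dots\le\delta_K\le1/8$. Let $n^*$ be the least budget with which some rule of type (I) has $\PP(R_n>\e_k)\le\delta_k$ for all $k\le K$ and all programs in $\cB$. Then
\[
c\,\sigma^2d^2\sum_{k=1}^K\frac{\log(1/\delta_k)}{\e_k^2}\ \le\ n^*\ \le\ C\,\sigma^2d^2\sum_{k=1}^K\frac{\log(1/\delta_k)+d\log(2\sigma/\e_k)}{\e_k^2}.
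\]
The upper bound needs only $\e_1\le\sigma$.
\end{theorem}
\begin{proof}
For the upper bound, let $n_k$ be a large constant multiple of $\sigma^2d^2$ times the $k$th summand, rounded up. We have $N_k\le(256\sigma/\e_k)^d$ and $2^j\le2\sigma/\e_j$. So the first term of \eqref{eq:comb} is at most $\delta_k/2$, and the remaining terms total at most $\sum_{j\le k}2^{-j-1}\delta_j\le\delta_k/2$.

For the lower bound, use the programs of Section~\ref{sec:lower} with $\e_0=\e_1$. By \eqref{eq:two}, $K_n(\e_k,u)\ge\log(1/(4\delta_k))\ge\frac13\log(1/\delta_k)$. Divide \eqref{eq:kl} by $\e_k^2$ and sum over $k$, using $\sum_k\kappa(a/\e_k)\le4$ for all $a\ge0$.
\end{proof}

\subsection*{Example 1: A Single Tolerance}
If $J=a\,\mathbb I_{[\e_0,\infty)}$, then $\|J\|=a/(2\e_0^2)$. The best rate that can be guaranteed over $\cV$ at one tolerance $\e_0\le\sigma$ is thus of order $\e_0^2/(\sigma^2d^2)$. A procedure serving $K$ tolerances, separated by factors of at least two, must lose a factor of order $K$ at one of them.

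\subsection*{Example 2: Nearly Gaussian Tails}
Let $J(\e)=a\e^2/\log^\beta(e\sigma/\e)$ for $\e\le\e_0$, where $\beta\ge0$. This target is attainable for some $a>0$ exactly when $\beta>1$. The case $\beta=0$ rules out a bound $\PP(R_n>\e)\le Ae^{-an\e^2}$ for all $n$ and $\e$. By Theorem~\ref{thm:lower}, this remains true for $d=1$, Gaussian noise, and strictly convex $C^1$ losses, as assumed in \cite{JHP}.

\section{Common Random Numbers and Gradients}\label{sec:crn}
With a subgradient of the sampled loss, one query can serve every tolerance. We combine step sizes by the tilted average of MetaGrad \cite{EK}, and we clip and penalize as in \cite{Cat} to allow heavy tails.

\begin{lemma}\label{lem:grad}
There are procedures of types (G) and (C), not depending on $\e$, such that for all programs in $\cB$, all $n$ and all $\e\le\sigma$,
\[
\PP(R_n>\e)\le(C\sigma/\e)^d\exp(-cm\e^2/\sigma^2).
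\]
Here $m=n$ under (G), and $m=\lfloor n/(d+1)\rfloor$ under (C).
\end{lemma}
\begin{proof}
Assume $m\ge1$. For $1\le k\le m$ put
\[
\e_k=2^{-k}\sigma,\qquad\lambda_k=\frac{\e_k}{4\sigma^2}\le\frac1{8\sigma},\qquad\beta_k=8\lambda_k^2\sigma^2=2\lambda_k\e_k\le\frac18 .
\]
Give each pair $(k,y)$ with $y\in D(\e_k)$ the weight $w_1(k,y)=2^{-k}/|D(\e_k)|$. In round $t\le m$ form
\[
x_t=\frac{\sum_{k,y}w_t(k,y)\lambda_ky}{\sum_{k,y}w_t(k,y)\lambda_k}.
\]
Using a fresh scenario $\xi_t$, we obtain a vector $g_t$ such that, for all $y\in\X$,
\begin{equation}\label{eq:sub}
Z_t(y):=g_t\cdot(x_t-y)\ge V_t(y)-e_t,\qquad V_t(y):=L(x_t',\xi_t)-L(y,\xi_t).
\end{equation}
Here, given the past, $x_t'$ is independent of $\xi_t$ with mean $x_t$, and $e_t\ge0$ has mean at most $\sigma/m$. Under (G), take $x_t'=x_t$ and $e_t=0$.

Under (C), choose $r>0$ such that the cube of half-width $3r$ around every grid point lies in $\X$. Let $0<h\le\rho\le r$, and let $x_t'$ be uniform on $x_t+[-\rho,\rho]^d$. Let $g_t$ consist of the forward difference quotients of $L(\cdot,\xi_t)$ at $x_t'$ with step $h$. This costs $d+1$ queries. Let $b_t$ be the corresponding backward quotients, which are not queried. Every subgradient at $x_t'$ lies coordinatewise between $b_t$ and $g_t$. So \eqref{eq:sub} holds with
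\[
e_t=\sum_{a=1}^d\big(\operatorname{diam}(\X)(g_{t,a}-b_{t,a})+\rho|g_{t,a}|\big).
\]
By convexity $g_{t,a}$ lies between the two quotients with step $r$, so $\E|g_{t,a}|\le C\sigma/r$. The relevant difference quotients of $f$ are bounded by $2\sigma/r$. Averaging over the $a$th coordinate of $x_t'$ telescopes and gives $\E(g_{t,a}-b_{t,a})\le2\sigma h/(r\rho)$. Taking first $\rho$ and then $h$ small gives the required bound on $e_t$, uniformly over $\cB$.

Let $\psi$ be clipping to $[-1/4,1/4]$, and update
\[
w_{t+1}(k,y)=w_t(k,y)\big(1+\psi(\lambda_kZ_t(y))-\beta_k\big).
\]
Return the average of $x_1,\dots,x_m$. Write $\E_t$ for expectation given the past, and note that $\lambda_k^2\,\E_tV_t(y)^2\le\beta_k$.

Let $W_t$ be the total weight. The choice of $x_t$ gives $\sum w_t(k,y)\lambda_kZ_t(y)=0$. The function $\psi(s)-s$ is nonincreasing, $1$-Lipschitz, and at most $s^2$ in absolute value. Hence
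\[
W_{t+1}-W_t\le\sum_{k,y}w_t(k,y)\big(\lambda_k^2V_t(y)^2+\lambda_ke_t-\beta_k\big),
\]
and so $\E W_{m+1}\le e^{1/8}$.

Now fix $k$ and $y\in D(\e_k)$ with $f(y)\le f^*+\e_k$. The update factor is at least $5/8$, so its reciprocal is a nonincreasing $3$-Lipschitz function of $\lambda_kZ_t(y)$. Use \eqref{eq:sub}, the bound $(1+s)^{-1}\le1-s+2s^2$ with $s=\psi(\lambda_kV_t(y))-\beta_k$, and $\E_tV_t(y)\ge f(x_t)-f(y)$. This gives
\[
\E_t\frac{w_t(k,y)}{w_{t+1}(k,y)}\le1-\lambda_k\big(f(x_t)-f(y)\big)+7\beta_k+\frac3{8m}.
\]
Put $U=\exp\big(\lambda_k\sum_t(f(x_t)-f(y)-14\e_k)\big)$. Iterating yields $\E[U/w_{m+1}(k,y)]\le e^{3/8}/w_1(k,y)$. Since $w_{m+1}(k,y)\le W_{m+1}$, Cauchy--Schwarz gives
\[
\E\sqrt U\le2w_1(k,y)^{-1/2}\le2(8\sigma/\e_k)^d .
\]
If $R_n>16\e_k$, then $U\ge\exp(m\lambda_k\e_k)$ by convexity. Therefore
\[
\PP(R_n>16\e_k)\le2(8\sigma/\e_k)^d\exp\big(-m\e_k^2/(8\sigma^2)\big).
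\]
For $k>m$ and $\e_k=2^{-k}\sigma$ the right side exceeds one, so the bound holds for all $k\ge1$. Choose $k$ with $16\e_k\le\e<32\e_k$.
\end{proof}

\begin{theorem}\label{thm:crn}
Let $\X\subset\R^d$ be any convex body and $J$ a target of range $\e_0\le\sigma/4$. Put $\Gamma=d$ under (C) and $\Gamma=1$ under (G). If $\sup_\e J(\e)/\e^2\le c/(\sigma^2\Gamma)$, then $J$ is attainable over $\cB$. Conversely, if $J$ is attainable over $\cB$, then $\sup_\e J(\e)/\e^2\le240/(\sigma^2\Gamma)$.
\end{theorem}
\begin{proof}
Sufficiency follows from Lemma~\ref{lem:grad}. For necessity, place $\X$ as in \eqref{eq:john} and fix $\e\le\e_0$. With $\xi$ standard normal in $\R^d$, consider the programs in $\cB$ given by
\[
L_0(x,\xi)=\sigma\xi\cdot x,\qquad L_i(x,\xi)=(\sigma\xi-4\e u_i)\cdot x .
\]
On $A_i=\{u_i\cdot\hat x_n\le1/2\}$ the regret for $L_i$ is at least $2\e$. The numbers $u_i\cdot\hat x_n$ are at least $-1$ and have $\nu$-mean zero, so $\sum_i\nu_i\mathbb I_{A_i}\ge1/3$. The indices with $\PP_0(A_i)\ge1/6$ therefore have $\nu$-mass at least $1/5$.

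Under (C), a query in the span of the earlier queries on the same scenario carries no information. Any other query reveals one new coordinate of that scenario's coefficient vector, in a unit direction $e$ orthogonal to the earlier queries. It contributes $8\e^2(u_i\cdot e)^2/\sigma^2$ to the chain rule for $\KL(\PP_0\|\PP_i)$, and the $\nu$-average of this is $8\e^2/(\sigma^2d)$. Under (G), each query contributes $8\e^2/\sigma^2$.

So for each $n$ some $i$ has both $\PP_0(A_i)\ge1/6$ and $\KL(\PP_0\|\PP_i)\le40n\e^2/(\sigma^2\Gamma)$. One index works for infinitely many $n$. The second inequality in \eqref{eq:bh} then gives $J(\e)\le240\e^2/(\sigma^2\Gamma)$.
\end{proof}

\section{Conclusions and Future Directions}
Under independent sampling, rates at different tolerances are bought from a common budget, and $\sigma^2d^2\|J\|$ is the price of a target up to universal constants. An allocation achieving this gives each dyadic tolerance a fixed fraction of the budget and spends that fraction adaptively. For bounded objectives, common random numbers remove both the competition between tolerances and one factor of $d$.

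Three questions remain. First, our procedures maintain exponentially many weights, so they establish statistical limits and are not practical in high dimension. We do not know whether the same rates can be reached in polynomial time. Second, the procedure of type (C) evaluates each scenario $d+1$ times and takes very small differences. It would be useful to know the attainable rates when a scenario can be used only twice, or when evaluations have limited precision. Third, Theorem~\ref{thm:crn} uses Assumption~\ref{a2}, and we have not determined its analogue over $\cV$.

\end{document}
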